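# The Exact Order of Error versus Work for Averaging Posterior Expectations over Large Data with a Black-Box Solver

Claude

*Autonomous unpublished manuscript*

**Abstract** We estimate the noise average of a Bayesian posterior expectation from $M$ measurements. Each has a fixed number $K$ of components and Gaussian noise of known covariance. The forward map and the Hilbert space valued quantity of interest are bounded. Work is charged only for calls to a deterministic black-box solver, which computes the posterior expectation for any datum to tolerance $\tau$ at cost $\tau^{-s}$. For $0<s<2$, the binned multilevel Monte Carlo method of Gantner, Schillings and Schwab has error $O(W^{-1/2})$ at work $W$. We prove that the minimal worst-case error of adaptive randomized algorithms has the exact order $M^{-1/2}+W^{-1/s}(\log\log W)^{K(1/s-1/2)}$. We also find the exact order for $s\ge2$. The lower bound holds already for analytic problems.

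## 1 Introduction

In Bayesian inversion of parametric operator equations [14], predictions are posterior expectations, and these can be computed by quadratures with dimension-independent rates [13, 16]. If $M$ measurements are given and the prediction is to be averaged over the observation noise, one accurate quadrature per measurement is expensive. Gantner, Schillings and Schwab [6] therefore distribute the measurements over the levels of a multilevel Monte Carlo (MLMC) estimator [7, 8]. For a solver with cost $\tau^{-s}$ at tolerance $\tau$, $0<s<2$, they optimize the tolerances [6, Theorem 2] and obtain an error of order $W^{-1/2}$ at total work $W$.

We solve this optimization problem, up to constants, over *all* algorithms that use such a solver. The noise is Gaussian, the dimension $K$ of a measurement is fixed, and the forward map and the Hilbert space valued quantity of interest are bounded. As in [6], only solver calls are charged. For all $M\ge1$ and all large $W$, the minimal worst-case root mean square error is

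$$
e(M,W)\asymp M^{-1/2}+W^{-1/s}\Lambda_s(W),\qquad 
\Lambda_s(W):=\begin{cases}(\log\log W)^{K(1/s-1/2)},&0<s<2,\\ \log\log\log W,&s=2,\\ 1,&s>2.\end{cases}\tag{1}
$$

For $s<2$, the work needed for the accuracy $M^{-1/2}$ thus drops from order $M$ in [6] to order $M^{s/2}(\log\log M)^{K(1-s/2)}$. This is the cost of a single posterior expectation times a doubly logarithmic factor, and that factor cannot be removed.

Rates beyond $1/2$ are known for other nested expectations. Quasi-Monte Carlo methods reach accuracy $\varepsilon$ for the expected information gain at cost almost $\varepsilon^{-1}$ [2, 9]. Nested kernel quadrature has the product of an inner and an outer algebraic cost [4]. In our problem, analyticity in the datum and a standard outer quadrature would give $\varepsilon^{-s}$ times a power of $\log(1/\varepsilon)$. To our knowledge, both the doubly logarithmic upper bound and the matching lower bound in (1) are new. They rest on the fact that the posterior expectation, as a function of the datum, is stably determined to accuracy $h$ by samples of density only $\log\log(1/h)$ per coordinate.

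Several tools are taken from elsewhere. Surrogates serve as control variates for MLMC in [3, 5], precision-dependent cost is studied in [12], and lower bounds by random signs go back to Bakhvalov [1]. Our sampling formula is a regularized Shannon series (see [10]) with a particular window. The double logarithm is related to the loss of accuracy in analytic continuation along a strip [15], and to the logarithmic Markov factor for the weight $e^{-|x|}$ [11].

## 2 Bayesian Inversion with Repeated Measurements

Let $q(y)$ solve an operator equation with parameter $y\in U=[-1,1]^{\mathbb N}$, and let the prior $\mu_0$ be the product of uniform measures. We observe $\mathcal G(y)=\mathcal O(q(y))\in\mathbb R^K$. The quantity of interest (QoI) is a map $\phi:U\to\mathcal S$ into a real separable Hilbert space $\mathcal S\ne\{0\}$. The data are

$$\delta_i=\theta+\eta_i,\qquad i=1,\dots,M,\qquad\theta=\mathcal G(y_0),$$

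with unknown $y_0\in U$ and independent $\eta_i\sim\mathcal N(0,\Gamma)$. The covariance is known and positive definite, so after multiplication by $\Gamma^{-1/2}$ we may take $\Gamma=I$.

We write $|\cdot|$ for the $\ell^1$ norm and $|\cdot|_\infty$ for the maximum norm on $\mathbb R^K$. We assume only that $\mathcal G$ and $\phi$ are continuous and that, for a known $R>0$,

$$|\mathcal G(y)|_\infty\le R,\qquad\|\phi(y)\|\le1\qquad(y\in U).\tag{2}$$

Let $\nu$ be the probability measure proportional to $e^{-\mathcal G\cdot\mathcal G/2}\mu_0$. By Bayes' formula, the expectation under the posterior $\mu^x$ for the datum $x\in\mathbb R^K$ is

$$F(x):=\mathbb E^{\mu^x}[\phi]=\frac{Z'(x)}{Z(x)},\qquad Z(x)=\int e^{x\cdot\mathcal G}\,d\nu,\quad Z'(x)=\int\phi\,e^{x\cdot\mathcal G}\,d\nu.\tag{3}$$

As in [6], the goal is to compute

$$\Theta(\theta):=\mathbb E[F(\theta+\eta)],\qquad\eta\sim\mathcal N(0,I).$$

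For $\rho>0$, let $\mathcal M_\rho$ be the class of all functions of the form (3), where $\nu$ is any probability measure on any space, and $\mathcal G,\phi$ are measurable with $|\mathcal G|_\infty\le\rho$ and $\|\phi\|\le1$. Its members satisfy

$$\|F(x)\|\le1,\qquad e^{-\rho|x|}\le Z(x)\le e^{\rho|x|}.\tag{4}$$

## 3 Approximation of the Posterior Expectation

A *solver* is a Borel map $(x,\tau)\mapsto E_\tau(x)\in\mathcal S$. For $x\in\mathbb R^K$ and $0<\tau<1$ we assume

$$\|E_\tau(x)-F(x)\|\le\tau,\qquad\text{one call costs }e^{c_0|x|}\tau^{-s},\tag{5}$$

with known $s>0$ and $c_0\ge0$. For $\tau\ge1$ we put $E_\tau=0$ at no cost, which meets the tolerance by (4). The error need not be regular in $x$, so the solver may adapt to the datum. The model of [6] is $c_0=0$. We admit $c_0>0$ because bounds on the integrands in (3) and on $1/Z$ grow exponentially in $|x|$.

An *instance* consists of $\mathcal G,\phi$ satisfying (2), a point $y_0$, and a solver. An *algorithm* sees the data and may use random numbers. It calls the solver at adaptively chosen pairs $(x,\tau)$, where $x$ need not be a measurement, and returns some $\widehat\Theta\in\mathcal S$. We define

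$$e(M,W):=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \big(\mathbb E\|\widehat\Theta-\Theta(\theta)\|^2\big)^{1/2},$$

where the infimum is over algorithms with expected work at most $W$ on every instance.

*Remark 1.* For $(\mathbf b,p,\varepsilon)$-analytic problems, [6] uses Smolyak quadrature with $s=(1/p-1)^{-1}$. The rate $2/p-1$ of [16] corresponds to any $s>p/(2-p)$. Our proofs use only (2) and (5). Reading the data and other arithmetic outside the solver are not charged. Algorithms that open the solver, for instance to share forward solutions between data, lie outside this model, and our lower bound does not apply to them.

Positive constants $C,c,W_0$ depend only on $K,R,s,c_0$ and may change between occurrences. We fix

$$a=\max\Big\{1,\frac{c_0+1}{s}\Big\},\quad\rho=R+\frac12,\quad\alpha=a+2\rho,\quad\beta=a+4\rho,\quad\kappa=\frac{\pi}{3\alpha}.$$

For an integer $d\ge1$ we put $\mathbb L_d=d^{-1}\mathbb Z^K$ and $\varepsilon_d=\exp(-e^{\kappa d}/4)$.

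**Lemma 1 (Sampling Formula).** *There is a function $k_d:\mathbb R^K\to\mathbb R$ such that, for all $x,g\in\mathbb R^K$ with $|g|_\infty\le\alpha$,*

$$\sum_{\xi\in\mathbb L_d}|k_d(\xi-x)|\,e^{\alpha|\xi-x|}\le C,\qquad\Big|\sum_{\xi\in\mathbb L_d}k_d(\xi-x)\,e^{g\cdot(\xi-x)}-1\Big|\le C\varepsilon_d.\tag{6}$$

*Proof.* Both sums factorize for a product kernel, so we may take $K=1$. Let $b(t)=c_b\exp(-\cosh\kappa t)$, normalized by $\int_{\mathbb R}b=1$. For real $t$ and $|g|\le\alpha$ we have $\operatorname{Re}\cosh\kappa(t+ig)=\cosh(\kappa t)\cos(\kappa g)\ge e^{\kappa|t|}/4$. Hence

$$|b(t+ig)|\le c_b\exp(-e^{\kappa|t|}/4).\tag{7}$$

Define the real window $\omega(u)=\int b(t)e^{itu}dt$. Shifting the contour gives

$$\omega(u)e^{gu}=\int_{\mathbb R}b(t+ig)e^{itu}\,dt,\qquad\int_{\mathbb R}b(t+ig)\,dt=1.\tag{8}$$

The choice $g=\pm\alpha$ shows that $|\omega(u)|\le Ce^{-\alpha|u|}$.

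Let $V$ be a real even Schwartz function whose transform $\widehat V(t)=\int V(u)e^{itu}du$ equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $k_d(u)=V(du)\omega(u)$. The first bound in (6) follows from $\sup_v\sum_{n\in\mathbb Z}|V(n-v)|<\infty$.

For the same reason,

$$A(t):=\sum_{n\in\mathbb Z}V(n-dx)\,e^{it(n/d-x)}$$

is bounded uniformly in $t,x,d$. By Poisson summation, $A(t)=\sum_m\widehat V(t/d+2\pi m)e^{2\pi imdx}$, which equals $1$ for $|t|\le d$. By (8), the expression inside the second absolute value in (6) equals $\int_{|t|>d}b(t+ig)(A(t)-1)\,dt$. By (7), its modulus is at most $C\int_d^\infty\exp(-e^{\kappa t}/4)\,dt\le C\varepsilon_d$. ∎

The function $F$ is a quotient of Laplace transforms, so Lemma 1 does not apply to it directly. It applies to the difference of two such quotients once the denominators are cleared.

**Proposition 1 (Stability).** *Let $F_1,F_2\in\mathcal M_\rho$ and $\lambda>0$. If $\|F_1(\xi)-F_2(\xi)\|\le\lambda e^{a|\xi|}$ for all $\xi\in\mathbb L_d$, then*

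$$\|F_1(x)-F_2(x)\|\le C(\lambda+\varepsilon_d)\,e^{\beta|x|}\qquad(x\in\mathbb R^K).$$

*Proof.* Write both functions as in (3) and put

$$N(x):=Z_1(x)Z_2(x)\big(F_1(x)-F_2(x)\big)=\iint(\phi_1-\phi_2)\,e^{x\cdot(\mathcal G_1+\mathcal G_2)}\,d\nu_1\,d\nu_2.$$

By (4), $\|N(\xi)\|\le\lambda e^{\alpha|\xi|}$ on $\mathbb L_d$. The first bound in (6) therefore gives

$$\Big\|\sum_\xi k_d(\xi-x)N(\xi)\Big\|\le C\lambda e^{\alpha|x|}.$$

Apply the second bound in (6) with $g=\mathcal G_1+\mathcal G_2$, for which $|g|_\infty\le2\rho\le\alpha$. Multiply by $(\phi_1-\phi_2)e^{x\cdot g}$ and integrate. The first bound justifies exchanging sum and integral, and we obtain

$$\Big\|\sum_\xi k_d(\xi-x)N(\xi)-N(x)\Big\|\le C\varepsilon_de^{2\rho|x|}.$$

Thus $\|N(x)\|\le C(\lambda+\varepsilon_d)e^{\alpha|x|}$. Division by $Z_1(x)Z_2(x)\ge e^{-2\rho|x|}$ completes the proof. ∎

Next we bin the prior in the observation space, so that a function fitting given samples can be sought in a small family. For $r\in\mathbb N$ let $Y_r=r^{-1}\mathbb Z^K\cap[-\rho,\rho]^K$. Let $\mathcal Z_r$ be the convex set of all $z=(z_g,z'_g)_{g\in Y_r}$ with $z_g\in\mathbb R$, $z'_g\in\mathcal S$, $\|z'_g\|\le z_g$ and $\sum_gz_g=1$. Each $z\in\mathcal Z_r$ defines a member of $\mathcal M_\rho$,

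$$F^z(x):=\frac{\sum_{g\in Y_r}z'_ge^{x\cdot g}}{\sum_{g\in Y_r}z_ge^{x\cdot g}}.$$

**Lemma 2 (Binning).** *Assume (2) and let $r\ge r_0(K)$. There is $z\in\mathcal Z_r$ with $\|F^z(x)-F(x)\|\le e^{-r}$ whenever $|x|_\infty\le r$.*

*Proof.* Let $B$ be the $r$-fold convolution of the indicator of $[-\frac12,\frac12]$, with $r\ge2$. For real $\zeta$ and $m\in\mathbb Z$,

$$q_m(\zeta):=\int B(u)e^{(\zeta+2\pi im)u}du=\Big(\frac{\sinh(\zeta/2+\pi im)}{\zeta/2+\pi im}\Big)^r.$$

Here $q_0>0$, $q_0(0)=1$, and $|q_m(\zeta)|\le q_0(\zeta)\big(|\zeta|/(2\pi|m|)\big)^r$ for $m\ne0$. Poisson summation gives, for real $t$,

$$\Big|\sum_{n\in\mathbb Z}B(n-t)e^{\zeta(n-t)}-q_0(\zeta)\Big|\le4q_0(\zeta)\Big(\frac{|\zeta|}{2\pi}\Big)^r.$$

For $g\in r^{-1}\mathbb Z^K$ put $B_g(y)=\prod_iB(rg_i-r\mathcal G_i(y))\ge0$. This vanishes unless $g\in Y_r$. Taking $\zeta=x_i/r$ and $t=r\mathcal G_i(y)$ in each coordinate, we get

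$$\sum_{g\in Y_r}B_g(y)e^{x\cdot g}=e^{x\cdot\mathcal G(y)}\,(1+\vartheta(x,y))\prod_iq_0(x_i/r).$$

Here $\vartheta(0,y)=0$, and $|\vartheta|\le C_K(2\pi)^{-r}\le e^{-r}/4$ for $|x|_\infty\le r$ and $r\ge r_0(K)$.

Set $z_g=\int B_g\,d\nu$ and $z'_g=\int\phi B_g\,d\nu$. The case $x=0$ shows that $z\in\mathcal Z_r$. The factor $\prod_iq_0(x_i/r)$ cancels in $F^z$, so

$$F^z(x)-F(x)=\frac{\mathbb E^{\mu^x}[(\phi-F(x))\,\vartheta(x,\cdot)]}{\mathbb E^{\mu^x}[1+\vartheta(x,\cdot)]}.$$

For $|x|_\infty\le r$, the numerator has norm at most $e^{-r}/2$ and the denominator is at least $3/4$. ∎

## 4 Binned Multilevel Monte Carlo with a Surrogate Level

**Formulation of the Algorithm.** Let $h>0$ be so small that $r:=\lceil\log(1/h)\rceil\ge r_0(K)$, and let $d\ge2$ satisfy $\varepsilon_d\le h$. The tolerances depend on both the level and the datum:

$$\tau_\ell(x)=2^{-\ell}h\,e^{a|x|},\qquad\ell=0,\dots,L.\tag{9}$$

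On level $0$, call the solver on the finite set $\Xi=\{\xi\in\mathbb L_d:\tau_0(\xi)<1\}$. Choose any $z\in\mathcal Z_r$ with

$$\|F^z(\xi)-E_{\tau_0(\xi)}(\xi)\|\le2\tau_0(\xi)\qquad(\xi\in\Xi),\tag{10}$$

and put $F_0=F^z$. Such a $z$ exists by Lemma 2 and (5), because $|\xi|\le r$ and $e^{-r}\le h\le\tau_0(\xi)$ on $\Xi$.

After multiplication by the denominator of $F^z$, condition (10) is a second-order cone feasibility problem with $O(r^K)$ unknown pairs and $O((dr)^K)$ constraints. By orthogonal projection, the $z'_g$ may be sought in the span of the solver outputs. This level does not depend on the data.

For $\ell\ge1$ put $F_\ell(x)=E_{\tau_\ell(x)}(x)$. Given a probability measure $P$ on $\mathbb R^K$, draw independent $X_{\ell,i}\sim P$ and define

$$E_{\rm ML}(P):=\int F_0\,dP+\sum_{\ell=1}^L\frac1{M_\ell}\sum_{i=1}^{M_\ell}\big(F_\ell(X_{\ell,i})-F_{\ell-1}(X_{\ell,i})\big).\tag{11}$$

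The first term is the integral of an explicit function and needs no further solver call. The measure $P$ will be built from the data.

**Samples per Level.** With $\bar s=\max\{s,2\}$ we choose

$$L=\lceil\log_4d^K\rceil,\qquad M_\ell=\big\lceil2^{(1+\bar s/2)L-(1+s/2)\ell}\big\rceil,\qquad\Sigma:=\sum_{\ell=0}^L2^{-|1-s/2|\ell}.\tag{12}$$

Thus $1\le\Sigma\le C$ for $s\neq2$, and $\Sigma=L+1$ for $s=2$. Put $t_\ell=2^{-(1-s/2)\ell}$ if $s\le2$, and $t_\ell=2^{-(s/2-1)(L-\ell)}$ if $s>2$. The number rounded up in $M_\ell$ is at least $1$. Hence $4^{-\ell}/M_\ell\le4^{-L}t_\ell$ and $M_\ell2^{s\ell}\le2\cdot2^{\bar sL}t_\ell$, and summation gives

$$\sum_{\ell=1}^L\frac{4^{-\ell}}{M_\ell}\le4^{-L}\Sigma,\qquad\sum_{\ell=1}^LM_\ell2^{s\ell}\le2\cdot2^{\bar sL}\Sigma.\tag{13}$$

**Error and Work Bounds.** By (5) and (10), $\|F_0(\xi)-F(\xi)\|\le3\tau_0(\xi)$ on $\Xi$. The same bound holds on $\mathbb L_d\setminus\Xi$, where $\tau_0\ge1$. Proposition 1 with $\lambda=3h$ gives the case $\ell=0$ of

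$$\|F_\ell(x)-F(x)\|\le C2^{-\ell}h\,e^{\beta|x|}\qquad(x\in\mathbb R^K,\ 0\le\ell\le L).$$

The other cases follow from (5) and (9).

Let $m(P):=(\int e^{2\beta|x|}dP)^{1/2}$. The estimator (11) has mean $\int F_L\,dP$, and its summands are independent and take values in a Hilbert space. Adding the squared bias and the variance, and using (13), we find

$$\mathbb E\Big\|E_{\rm ML}(P)-\int F\,dP\Big\|^2\le Cm(P)^2h^2\Big(4^{-L}+\sum_{\ell=1}^L\frac{4^{-\ell}}{M_\ell}\Big)\le Cm(P)^2h^24^{-L}\Sigma.\tag{14}$$

Since $as\ge c_0+1$, a call at $(x,\tau_\ell(x))$ costs at most $2^{s\ell}h^{-s}e^{-|x|}$. Level $0$ therefore costs at most

$$h^{-s}\sum_{\xi\in\mathbb L_d}e^{-|\xi|}\le h^{-s}(1+2d)^K\le3^K4^Lh^{-s}.$$

A sample on level $\ell\ge1$ costs at most $2\cdot2^{s\ell}h^{-s}$. By (13), in every realization,

$$\text{work}\le(3^K+4)\,2^{\bar sL}\,\Sigma\,h^{-s}.\tag{15}$$

**Theorem 1 (Tolerances and Bin Sizes).** *Assume (2) and (5), and let $W\ge W_0$. Use the tolerances (9) and the bin sizes (12) with*

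$$d=\Big\lceil\frac1\kappa\log\Big(\frac4s\log W\Big)\Big\rceil,\qquad h=\Big(\frac{(3^K+4)\,2^{\bar sL}\,\Sigma}{W}\Big)^{1/s}.$$

*For every probability measure $P$ with $m(P)<\infty$, the estimator (11) uses work at most $W$ in every realization, and*

$$\Big(\mathbb E\Big\|E_{\rm ML}(P)-\int F\,dP\Big\|^2\Big)^{1/2}\le C\,m(P)\,W^{-1/s}\Lambda_s(W).$$

*Proof.* We have $\varepsilon_d\le W^{-1/s}\le h$. Also $d\to\infty$ and $h\to0$ as $W\to\infty$, so the construction applies for $W\ge W_0$. The work bound is (15). By (14), the error is at most

$$Cm(P)\,W^{-1/s}\,2^{(\bar s/s-1)L}\,\Sigma^{1/s+1/2}.$$

Now $4^L\asymp d^K\asymp(\log\log W)^K$. The product of the last two factors is thus of order $(\log\log W)^{K(1/s-1/2)}$ for $s<2$. It equals $L+1\asymp\log\log\log W$ for $s=2$, and it is bounded for $s>2$. ∎

To use the data, let $\bar\delta=M^{-1}\sum_i\delta_i$ and $P_\Delta=\mathcal N(\bar\delta,(1-1/M)I)$. This is the law of $\delta_1$ given $\bar\delta$, so $\int F\,dP_\Delta$ is the classical Rao–Blackwell estimator of $\Theta(\theta)$.

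**Theorem 2 (Error versus Work).** *In the setting of Theorem 1, for every $M\ge1$,*

$$\big(\mathbb E\|E_{\rm ML}(P_\Delta)-\Theta(\theta)\|^2\big)^{1/2}\le\frac{D(\theta)}{\sqrt M}+\frac1M+C\,W^{-1/s}\Lambda_s(W),$$

*where $D(\theta)^2:=\sum_{i=1}^K\|\partial_i\Theta(\theta)\|^2\le\mathbb E\|F(\delta_1)-\Theta(\theta)\|^2\le1$.*

*Proof.* The average of $P_\Delta$ over the data is $\mathcal N(\theta,I)$, and $|\theta|_\infty\le R$. Hence $\mathbb E\,m(P_\Delta)^2\le C$. Theorem 1, applied conditionally on the data, bounds the $L^2$ distance between $E_{\rm ML}(P_\Delta)$ and $\int F\,dP_\Delta$ by the last term of the claim.

Let $F(\theta+\cdot)=\sum_{k\ge0}H_k$ be the orthogonal decomposition into Hermite components of total degree $k$ with respect to $\mathcal N(0,I)$. Then $H_0=\Theta(\theta)$ and $\sum_k\|H_k\|_{L^2}^2\le1$. Moreover,

$$\|H_1\|_{L^2}^2=\sum_i\big\|\mathbb E[\eta^{(i)}F(\theta+\eta)]\big\|^2=D(\theta)^2,$$

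where $\eta^{(i)}$ is the $i$th component of $\eta$. This gives the bounds on $D(\theta)$. With $\zeta=\sqrt M(\bar\delta-\theta)\sim\mathcal N(0,I)$, Mehler's formula reads $\int F\,dP_\Delta=\sum_kM^{-k/2}H_k(\zeta)$. Therefore

$$\mathbb E\Big\|\int F\,dP_\Delta-\Theta(\theta)\Big\|^2=\sum_{k\ge1}M^{-k}\|H_k\|_{L^2}^2\le\frac{D(\theta)^2}M+\frac1{M^2}.$$

The triangle inequality completes the proof. ∎

*Remark 2.* The quantity $D(\theta)^2/M$ is the Cramér–Rao bound for unbiased estimation of $\Theta(\theta)$ when $\theta$ ranges over $\mathbb R^K$.

One may also take for $P$ the empirical measure of the data, so that the bins consist of actual measurements. If these are independent with any common law $P_0$ such that $m(P_0)<\infty$, the same conditioning argument bounds the error in estimating $\int F\,dP_0$ by $M^{-1/2}+Cm(P_0)W^{-1/s}\Lambda_s(W)$. The rate therefore persists under such a misspecification of the noise.

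## 5 Lower Bound for a Model Problem

Fix $\varrho\ge1$, on which constants may now also depend. We consider

$$\mathcal G(y)=R\,(y_1,\dots,y_K)\tag{16}$$

and real QoIs, viewed as multiples of a unit vector in $\mathcal S$. They will be entire in $(y_1,\dots,y_K)$ and bounded by $1$ on the polydisc $\mathbb D_\varrho=\{y\in\mathbb C^K:|y|_\infty\le\varrho\}$. For any prescribed positive $\mathbf b\in\ell^p$, the choice $\varrho=1+\max_{i\le K}b_i^{-1}$ makes $q=(\mathcal G,\phi)$ a $(\mathbf b,p,\varepsilon)$-analytic response in the sense of [6], with a uniform bound.

We first construct QoIs whose posterior expectations are bumps of width $1/m$. Let $\bar x$ denote the coordinatewise projection of $x\in\mathbb R^K$ onto $[0,1]^K$, and put $\gamma=K+4K/s$.

**Lemma 3 (Localized Posterior Expectations).** *There are constants $C_1,C,c,d_0$ with the following property. For all integers $d\ge d_0$ and $1\le m\le d$, and all $j\in\{0,\dots,m-1\}^K$, there is an entire function $\phi_{m,j}$, real on $\mathbb R^K$, which together with its posterior expectation $F_{m,j}$ satisfies*

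(a) $|\phi_{m,j}|\le\exp(e^{C_1d})$ *on* $\mathbb D_\varrho$;

(b) $|F_{m,j}(x)|\le C(1+|m\bar x-j|_\infty)^{-\gamma}$ *for all* $x\in\mathbb R^K$;

(c) $\mathbb E[F_{m,j}(\eta)]\ge c\,m^{-K}$.

*Proof.* Under the posterior, the coordinates $g_i=Ry_i$ are independent. In one coordinate, the QoI $e^{g^2/2}f(g)$ has posterior expectation

$$Tf(x)=\frac1{z(x)}\int_{-R}^Rf(g)e^{xg}\,dg,\qquad z(x)=\int_{-R}^Re^{xg-g^2/2}\,dg.$$

Note that

$$e^{R|x|/2}\le\frac2R\int_{-R}^Re^{xg}\,dg\le Cz(x).\tag{17}$$

Put $Q(x)=\int_{-R/2}^{R/2}e^{d\cos(\pi u/R)+xu}\,du$ and $w(x)=Q(x)/(Q(0)z(x))$. Restricting the integral to $|u|\le R/3$ gives $Q(0)\ge ce^{d/2}$. By symmetry, $1\le Q(x)/Q(0)\le e^{R|x|/2}$. Hence $1/z\le w\le C$.

For real $t$ with $|t|\le d$ we use a quenching function in the manner of Carleman,

$$f_t(g)=Q(0)^{-1}\exp\big(d\cos(\pi(g-it)/R)\big).$$

For $g=u+iv$, the real part of the cosine is $\cos(\pi u/R)\cosh(\pi(v-t)/R)$. Thus $|f_t(u+iv)|\le1/Q(0)$ whenever $R/2\le|u|\le R$.

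In the integral defining $Tf_t$, replace $[-R/2,R/2]$ by the other three sides of the rectangle with corners $\pm R/2$ and $\pm R/2+it$. The horizontal side contributes exactly $e^{itx}Q(x)/Q(0)$ to the integral. The two vertical sides contribute at most $2d\,e^{R|x|/2}/Q(0)$ in modulus. The remaining real segments contribute at most $Q(0)^{-1}\int_{-R}^Re^{xg}dg$. By (17),

$$\sup_{x\in\mathbb R}|Tf_t(x)-e^{itx}w(x)|\le Cd\,e^{-d/2}.\tag{18}$$

Let $\chi=\chi_0*\chi_0$, where $\chi_0\ge0$ is smooth, even, nonzero and supported in $[-\frac12,\frac12]$. Then $\psi(u)=\int\chi(t)e^{itu}dt$ is a nonnegative Schwartz function with $\psi(0)>0$. Define

$$\phi_{m,j}(y)=\prod_{k=1}^K\Big(e^{g_k^2/2}\int_{-1}^1\chi(t)e^{-ij_kt}f_{mt}(g_k)\,dt\Big),\qquad g_k=Ry_k.$$

This function is entire. It is real on $\mathbb R^K$, since $\chi$ is even and $\overline{f_t(g)}=f_{-t}(g)$ for real $g$. For complex $|g|\le\varrho R$ and $|t|\le d$ we have $|f_t(g)|\le C\exp(d\,e^{\pi(\varrho+d/R)})$, which proves (a).

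By (18) and the boundedness of $\psi$ and $w$, uniformly in $x$,

$$F_{m,j}(x)=\prod_{k=1}^K\psi(mx_k-j_k)\,w(x_k)+O(d\,e^{-d/2}).\tag{19}$$

Since $j/m\in[0,1]^K$, we have $|m\bar x-j|_\infty\le\min\{|mx-j|_\infty,d\}$. Also $d\,e^{-d/2}\le C(1+d)^{-\gamma}$. These facts and the decay of $\psi$ prove (b).

Finally, the product in (19) is nonnegative. It is at least $c$ on a cube of side $c/m$ centered at $j/m$ and contained in $[-1,2]^K$. Its Gaussian mean is therefore at least $cm^{-K}$. Since $m\le d$, the remainder is at most half of this for $d\ge d_0$. This proves (c). ∎

**Theorem 3 (Optimality).** *Let $M\ge1$ and $W\ge W_0$. Consider any algorithm with expected work at most $W$ on every instance. There is an instance with forward map (16) and an entire QoI bounded by $1$ on $\mathbb D_\varrho$ for which*

$$\big(\mathbb E\|\widehat\Theta-\Theta(\theta)\|^2\big)^{1/2}\ge c\,\big(M^{-1/2}+W^{-1/s}\Lambda_s(W)\big).$$

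*Together with Theorem 2, this proves (1).*

*Proof.* It suffices to obtain each of the two terms on some instance. By projection we may assume that $\widehat\Theta$ is real.

*Step 1: the statistical term.* Take $\phi=y_1/\varrho$ and the exact solver. Then $\partial_1F(x)=(R/\varrho)\operatorname{Var}^{\mu^x}(y_1)>0$, so $\partial_1\Theta$ is positive and continuous. The values of $\Theta$ at $\theta=0$ and at $\theta=(\min\{R,1\}M^{-1/2},0,\dots,0)$ thus differ by at least $cM^{-1/2}$. The two laws of the data have Kullback–Leibler divergence at most $1/2$, and hence total variation distance at most $1/2$. The solver is the same in both cases. Le Cam's two-point argument gives an error of at least $cM^{-1/2}$ in one of them.

*Step 2: a family of QoIs.* From now on $y_0=0$. Put $d=\lfloor(2C_1)^{-1}\log\log W\rfloor$ and $L=\lfloor\log_2d\rfloor$. Use the set of levels

$$\mathcal L=\{L\}\ \text{ if }s<2,\qquad\mathcal L=\{0,\dots,L\}\ \text{ if }s=2,\qquad\mathcal L=\{0\}\ \text{ if }s>2.$$

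With $J=\#\mathcal L$ and a constant $C_*\ge1$ to be fixed in Step 4, let

$$n_\ell=2^{K\ell},\qquad h_\ell=\Big(\frac{Jn_\ell}{C_*W}\Big)^{1/s}.$$

In each of the three cases, $v:=h_\ell^2/n_\ell$ is the same for all $\ell\in\mathcal L$. The product $Jv$ equals $(C_*W)^{-2/s}$ times $n_L^{2/s-1}$, $J^2$ or $1$, respectively. Hence

$$\sqrt{Jv}\ge c\,(C_*W)^{-1/s}\Lambda_s(W).\tag{20}$$

Let $\mathcal I=\{(\ell,j):\ell\in\mathcal L,\ j\in\{0,\dots,2^\ell-1\}^K\}$. For $\sigma\in\{\pm1\}^{\mathcal I}$ put

$$\phi_\sigma=\sum_{(\ell,j)\in\mathcal I}\sigma_{\ell j}\,h_\ell\,\phi_{2^\ell,j}.$$

By Lemma 3(a), $|\phi_\sigma|\le d^{C}W^{-1/s}\exp(\sqrt{\log W})\le1$ on $\mathbb D_\varrho$ for $W\ge W_0$. So these QoIs are admissible.

*Step 3: a solver that discloses few signs.* Given $(x,\tau)$ with $\tau<1$, put $u=c_1\tau$ with a small constant $c_1$, and $T_\ell=(h_\ell/u)^{s/(2K)}$. Define

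$$S(x,\tau)=\{(\ell,j)\in\mathcal I:\ h_\ell>u,\ |2^\ell\bar x-j|_\infty\le T_\ell\},\qquad E_\tau(x)=\sum_{(\ell,j)\in S(x,\tau)}\sigma_{\ell j}\,h_\ell\,F_{2^\ell,j}(x).$$

We estimate the omitted terms by Lemma 3(b). A level with $h_\ell\le u$ contributes at most $Ch_\ell$. A level with $h_\ell>u$ contributes at most $Ch_\ell T_\ell^{K-\gamma}=Cu^2/h_\ell$. Since $h_{\ell+1}/h_\ell=2^{K/s}$, both sums over levels are geometric, and the total is at most $Cu$. For small $c_1$, this solver therefore satisfies (5).

On a level with $h_\ell>u$, the set $S(x,\tau)$ has at most $(3T_\ell)^K$ elements. Hence

$$\sum_{(\ell,j)\in S(x,\tau)}h_\ell^{-s}\le3^Ku^{-s}\sum_{\ell:\,h_\ell>u}(u/h_\ell)^{s/2}\le C_2\,\tau^{-s}.\tag{21}$$

Only the ratio $h_{\ell+1}/h_\ell$ entered these estimates, so $c_1$ and $C_2$ do not depend on $C_*$.

*Step 4: averaging over the signs.* Choose the signs independently and uniformly. They are independent of the data and of the algorithm's random numbers. Each call costs at least $1$, so almost surely there are finitely many calls. Let $\mathcal R$ be the union of the sets $S(x,\tau)$ over all calls.

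We have $1/n_\ell=Jh_\ell^{-s}/(C_*W)$. With $C_*=\max\{1,2C_2\}$, the estimate (21) and the work bound give

$$\mathbb E\sum_{(\ell,j)\in\mathcal R}\frac1{n_\ell}\le\frac{JC_2}{C_*}\le\frac J2,\qquad\text{whereas}\qquad\sum_{(\ell,j)\in\mathcal I}\frac1{n_\ell}=J.\tag{22}$$

Fix the data and the random numbers, and record after each call the signs indexed by $S(x,\tau)$. These signs determine the solver's answer, and hence the next action of the algorithm. A given complete record therefore occurs exactly when the recorded signs have their recorded values. Conditionally on the record, $\widehat\Theta$ is fixed and the signs outside $\mathcal R$ are still independent and uniform.

The target is $\Theta_\sigma=\sum_{\mathcal I}\sigma_{\ell j}h_\ell\,\mathbb E[F_{2^\ell,j}(\eta)]$. The conditional mean square error is at least the conditional variance of $\Theta_\sigma$. By Lemma 3(c) and (22),

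$$\mathbb E|\widehat\Theta-\Theta_\sigma|^2\ge c\,\mathbb E\sum_{(\ell,j)\notin\mathcal R}\frac{h_\ell^2}{n_\ell^2}=c\,v\,\mathbb E\sum_{(\ell,j)\notin\mathcal R}\frac1{n_\ell}\ge\frac{c\,Jv}2.$$

Some fixed $\sigma$ has at least this mean square error, and (20) completes the proof. ∎

*Remark 3.* In Steps 2–4, $\mathcal G$ and $y_0$ are the same for all instances. The term $W^{-1/s}\Lambda_s(W)$ is thus unavoidable even for algorithms that know the forward map, the normalization $Z$ and the true parameter.

## 6 Conclusion

For bounded problems with Gaussian noise and a fixed number $K$ of observations per measurement, we have determined the optimal order of error versus work in the black-box cost model of [6], for every $s>0$. The exponent $1/2$ is forced when each measurement triggers a solver call, since then $W\ge M$. Replacing the coarsest bin by a surrogate raises it to $1/s$ for $s<2$. For example, for $K=s=1$ and sufficiently many measurements, the error is of order $W^{-1}(\log\log W)^{1/2}$ instead of $W^{-1/2}$.

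The constants do not depend on the number of parameters. They do depend on $K$ and, through $R$, on the noise level, and we make no claim of uniformity in these two quantities.

## References

1. N. S. Bakhvalov, *On the approximate calculation of multiple integrals*, J. Complexity **31** (2015), 502–516 (Russian original 1959).
2. A. Bartuska, A. G. Carlon, L. Espath, S. Krumscheid, and R. Tempone, *Multilevel randomized quasi-Monte Carlo estimator for nested integration*, arXiv:2412.07723.
3. D. Belomestny and T. Nagapetyan, *Variance reduced multilevel path simulation: going beyond the complexity $\varepsilon^{-2}$*, arXiv:1412.4045.
4. Z. Chen, M. Naslidnyk, and F.-X. Briol, *Nested expectations with kernel quadrature*, arXiv:2502.18284.
5. M. R. El Amri, P. Mycek, S. Ricci, and M. De Lozzo, *Multilevel surrogate-based control variates*, arXiv:2306.10800.
6. R. N. Gantner, C. Schillings, and Ch. Schwab, *Binned multilevel Monte Carlo for Bayesian inverse problems with large data*, Domain Decomposition Methods in Science and Engineering XXII, Springer, 2016.
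7. M. B. Giles, *Multilevel Monte Carlo path simulation*, Oper. Res. **56** (2008), 607–617.
8. S. Heinrich, *Multilevel Monte Carlo methods*, Large-Scale Scientific Computing, Springer, 2001, 58–67.
9. V. Kaarnioja and C. Schillings, *Quasi-Monte Carlo for Bayesian design of experiment problems governed by parametric PDEs*, arXiv:2405.03529.
10. M. Kircheis, D. Potts, and M. Tasche, *On regularized Shannon sampling formulas with localized sampling*, arXiv:2203.09973.
11. P. Nevai and V. Totik, *Weighted polynomial inequalities*, Constr. Approx. **2** (1986), 113–127.
12. L. Plaskota, *Noisy Information and Computational Complexity*, Cambridge University Press, 1996.
13. C. Schillings and Ch. Schwab, *Sparse, adaptive Smolyak quadratures for Bayesian inverse problems*, Inverse Problems **29** (2013), 065011.
14. A. M. Stuart, *Inverse problems: a Bayesian perspective*, Acta Numer. **19** (2010), 451–559.
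15. L. N. Trefethen, *Quantifying the ill-conditioning of analytic continuation*, arXiv:1908.11097.
16. J. Zech and Ch. Schwab, *Convergence rates of high dimensional Smolyak quadrature*, ESAIM Math. Model. Numer. Anal. **54** (2020), 1259–1307.
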